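# Liu-Storey conjugate gradient methods for vector optimization can be slower than steepest descent: sharp bounds for convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case complexity, on smooth convex problems, of the nonnegative Liu-Storey (LS), Polak-Ribière-Polyak and Hestenes-Stiefel conjugate gradient methods for vector optimization, with Wolfe steps that yield sufficient descent. On strongly convex problems with large condition number $\kappa$, reducing the Pareto optimality gap by a small factor $\varepsilon$ takes $\Theta(\kappa^2\log(1/\varepsilon))$ iterations. On convex problems with a bounded level set, the worst-case gap after $N$ iterations has order $N^{-1/2}$. Vector steepest descent guarantees $O(\kappa\log(1/\varepsilon))$ and $O(1/N)$, respectively. The lower bounds hold with exact line searches, given at least two objectives, at least five variables and an Armijo constant below $1/4$. They also hold for four explicit quadratics under every strong Wolfe line search with $\sigma\le 1/10$, from starting points that depend on $N$. With three nonquadratic objectives, the slow linear rate can persist forever. Finally, we give another vector extension of the LS parameter that recovers both steepest descent bounds.

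**Keywords:** Vector optimization, Pareto optimality, conjugate gradient methods, worst-case complexity.

**AMS subject classifications:** 65K05, 90C25, 90C29, 90C60

## 1 Introduction

Nonlinear conjugate gradient (CG) methods were designed for the problem

$$\text{Minimize } f(x),\quad x\in\mathbb R^n,$$

with $f:\mathbb R^n\to\mathbb R$ smooth. Writing $g^k=\nabla f(x^k)$, they take steps $x^{k+1}=x^k+\alpha_kd^k$ along $d^0=-g^0$ and $d^k=-g^k+\beta_kd^{k-1}$. Liu and Storey (LS) [11] proposed

$$\beta_k=\frac{\langle g^k,g^k-g^{k-1}\rangle}{-\langle g^{k-1},d^{k-1}\rangle}.\tag{1}$$

The Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) parameters have the same numerator. Following Gilbert and Nocedal [5], all three are usually truncated at zero.

These methods are preferred to steepest descent because of their speed. On a strongly convex quadratic with condition number $\kappa$, and with exact line searches, they stop within $n$ steps and reach relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps. Steepest descent may need order $\kappa\log(1/\varepsilon)$.

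Our subject is the vector problem

$$\text{Minimize}_K\ F(x),\quad x\in\mathbb R^n,\tag{2}$$

where $F:\mathbb R^n\to\mathbb R^m$, and $a\preceq_Kb$ means that $b-a$ lies in a closed, convex, pointed cone $K$ with nonempty interior. The choice $K=\mathbb R^m_+$ gives multiobjective optimization.

Lucambio Pérez and Prudente [12] introduced CG methods for (2), including PRP and HS. A Hager-Zhang method followed in [7], and Gonçalves, Lima and Prudente [6] developed the LS methods. These works prove that a subsequence of the iterates approaches criticality. In the experiments of [6], the nonnegative LS and PRP methods need the fewest iterations.

The theory has not said how these methods compare with vector steepest descent [3, 8], whose convex and strongly convex rates match the scalar ones [4, 17]. He and Liu [9] list conjugacy and finite termination on vector quadratics as open questions. The recent counterexamples in [13] concern convergence of the Fletcher-Reeves and Dai-Yuan methods. The closest complexity result that we know is scalar: Das Gupta, Freund, Sun and Taylor [2] prove an upper bound of order $\kappa^2\log(1/\varepsilon)$ for PRP with exact line searches.

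We settle the worst-case comparison on convex problems. In the table, $L$ is the Lipschitz constant of the gradients, $R$ is the diameter of the initial level set, and the line search constants are fixed.

| Method | Iterations, strongly convex case | Gap after $N$ steps, convex case |
|---|---|---|
| Steepest descent | $O(\kappa\log(1/\varepsilon))$ | $O(LR^2/N)$ |
| Nonnegative LS, $m=1$ | $O(\kappa\log(1/\varepsilon))$ | $O(LR^2/N)$ |
| Nonnegative LS, PRP, HS, $m\ge2$ | $\Theta(\kappa^2\log(1/\varepsilon))$ | $\Theta(LR^2/\sqrt N)$ |
| Algorithm 2 below, any $m$ | $O(\kappa\log(1/\varepsilon))$ | $O(LR^2/N)$ |

The lower bounds in the third row assume $n\ge5$ and an Armijo constant below $1/4$. In the strongly convex case they also assume that $\kappa$ is large and $\varepsilon$ is small.

Thus a second objective can cost a full factor of $\kappa$. The same loss occurs for four quadratics in $\mathbb R^5$, where no strong Wolfe line search with $\sigma=1/10$, the value used in [6], avoids it. Its cause is that the numerator and the denominator of the vector parameter may be determined by different objectives. The LS formula admits a simple correction, which gives the last row.

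Section 2 collects the basic tools. Section 3 states the algorithms and the results, and Section 4 discusses their scope. The proofs of these results are in the Appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is a vector of ones, and $e_i$ is the $i$th coordinate vector.

## 2 Preliminaries

Fix $e\in\operatorname{int}(K)$. Let $C$ be a compact set that generates the positive polar cone of $K$, scaled so that $\langle w,e\rangle=1$ on $C$. For $K=\mathbb R^m_+$ we use $e=\mathbf 1$ and the canonical basis. Put $W:=\operatorname{conv}(C)$ and $F_w:=\langle w,F\rangle$. We work under the following hypothesis.

**(H)** For each $w\in W$, the function $F_w$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $\mu\ge0$. The set $\mathcal L:=\{x\mid F(x)\preceq_KF(x^0)\}$ has finite diameter $R$.

The value $\mu=0$ means convexity. If $\mu>0$, then $\mathcal L$ is automatically bounded, and we write $\kappa:=L/\mu$.

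As in [8, 12], define

$$\mathcal D(x,d):=\max_{w\in W}\langle\nabla F_w(x),d\rangle,\qquad d_{SD}(x):=\arg\min_d\Big\{\mathcal D(x,d)+\tfrac12\|d\|^2\Big\}.$$

We measure progress by the merit function used in [17],

$$u(x):=\sup_{x'\in\mathbb R^n}\ \min_{w\in W}\ \big(F_w(x)-F_w(x')\big).$$

It is nonnegative and vanishes exactly at the weakly Pareto optimal points. For $m=1$ it is the usual optimality gap.

**Lemma 1.** *Under (H), the following statements hold.*

*(a) $v=d_{SD}(x)$ if and only if $v=-\nabla F_w(x)$ for some $w\in W$ and $\mathcal D(x,v)\le-\|v\|^2$. In that case $\mathcal D(x,v)=-\|v\|^2$, and $-\mathcal D(x,d)\le\|v\|\|d\|$ for all $d$.*

*(b) $|\mathcal D(x,d)-\mathcal D(x',d)|\le L\|x-x'\|\|d\|$.*

*(c) $2\mu\,u(x)\le\|d_{SD}(x)\|^2\le2L\,u(x)$. If $x\in\mathcal L$, then $u(x)\le R\|d_{SD}(x)\|$, and hence $u(x)\le2LR^2$.*

*(d) If $F(x')\preceq_KF(x)-\Delta e$, then $u(x')\le u(x)-\Delta$.*

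*Proof.* By the minimax theorem, $-d_{SD}(x)$ is the point of least norm in $\{\nabla F_w(x)\mid w\in W\}$. The optimality condition for this projection gives (a). Items (b) and (d) follow from the definitions.

For (c), take $w$ and $v$ as in (a). Then

$$F_w(x)-F_w(x')\le\|v\|\|x-x'\|-\frac\mu2\|x-x'\|^2.$$

Only points with $F(x')\preceq_KF(x)$ matter in the definition of $u(x)$, so this gives both upper bounds on $u(x)$. The choice $x'=x+v/L$ gives the lower bound. □

We call $w$ in (a) a *multiplier* at $x$. If $K=\mathbb R^m_+$ and $w_i>0$, then (a) forces $\langle\nabla F_i(x),v\rangle=-\|v\|^2$.

For iterates $x^{k+1}=x^k+\alpha_kd^k$, we abbreviate

$$v^k:=d_{SD}(x^k),\qquad\delta_k:=-\mathcal D(x^k,d^k),\qquad s^k:=x^{k+1}-x^k.$$

Fix $0<\rho<\sigma<1$ and $0<c<1$. The *sufficient descent condition* is

$$\delta_k\ge c\|v^k\|^2,\tag{3}$$

and the *standard Wolfe conditions* are

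$$F(x^{k+1})\preceq_KF(x^k)-\rho\alpha_k\delta_ke,\qquad\mathcal D(x^{k+1},d^k)\ge-\sigma\delta_k.\tag{4}$$

The *strong* Wolfe conditions also require $\mathcal D(x^{k+1},d^k)\le\sigma\delta_k$. A step is *exact* if $\mathcal D(x^{k+1},d^k)=0$.

## 3 Complexity of Liu-Storey methods for vector optimization

We first recall the existing methods and bound their complexity from above. We then show that the bounds are attained, and finally give the corrected method.

The scheme below contains Algorithm 1 of [6] and the nonnegative PRP and HS methods of [12].

**Algorithm 1. Nonnegative LS, PRP and HS methods**

**Step 0.** Choose $x^0$ and one of the three denominators in (6). Set $k\leftarrow0$.

**Step 1.** Compute $v^k$. If $v^k=0$, STOP.

**Step 2.** Set $d^0=v^0$. For $k\ge1$, set $d^k=v^k+\beta_kd^{k-1}$, where

$$\beta_k:=\max\{0,Y_k/B_k\},\qquad Y_k:=\mathcal D(x^{k-1},v^k)-\mathcal D(x^k,v^k),\tag{5}$$

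$$B_k^{LS}:=\delta_{k-1},\qquad B_k^{PRP}:=\|v^{k-1}\|^2,\qquad B_k^{HS}:=\mathcal D(x^k,d^{k-1})+\delta_{k-1}.\tag{6}$$

**Step 3.** Find $\alpha_k>0$ such that (4) holds and the resulting direction $d^{k+1}$ satisfies (3).

**Step 4.** Set $x^{k+1}=x^k+\alpha_kd^k$ and $k\leftarrow k+1$, and return to Step 1.

**Remark.** We call the steps allowed in Step 3 *admissible*. They are the sufficiently accurate steps of [6, Theorem 1]. Since $\beta_{k+1}\ge0$,

$$\mathcal D(x^{k+1},d^{k+1})\le-\|v^{k+1}\|^2+\beta_{k+1}\mathcal D(x^{k+1},d^k).\tag{7}$$

Hence the smallest $\alpha>0$ with $\mathcal D(x^k+\alpha d^k,d^k)=-\sigma\delta_k$ is admissible. An exact step is admissible whenever it satisfies the first condition in (4).

The upper bounds are proved in Appendix A.

**Theorem 1.** *Assume (H), and put $c_1:=\rho(1-\sigma)^2c^4$. Every iterate $x^N$ of Algorithm 1 with $N\ge1$ satisfies*

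$$u(x^N)\le\frac{5LR^2}{\sqrt{c_1N}}.$$

*If $\mu>0$, then also*

$$u(x^N)\le\exp\Big(-\frac{c_1N}{4\kappa^2}\Big)\,u(x^0).$$

Both estimates are weaker than those of steepest descent. The next example shows that their order cannot be improved, even for quadratics.

**Example.** Let $K=\mathbb R^4_+$, $\kappa\ge4$ and $x=(y,z)\in\mathbb R^2\times\mathbb R^3$. Define

$$\begin{aligned}F_0(x)&:=\tfrac12(y_1^2+4y_2^2)+2\|z\|^2,\\ F_i(x)&:=\tfrac12\|y\|^2+\tfrac{\kappa-1}2\Big(y_1\cos\tfrac{i\pi}3+y_2\sin\tfrac{i\pi}3\Big)^2+2\|z\|^2+z_i,\qquad i=1,2,3.\end{aligned}\tag{8}$$

Then (H) holds with $\mu=1$ and $L=\kappa$.

**Theorem 2.** *Let $\sigma\le1/10$, $\kappa\ge4100/c$ and $N\ge1$. The following holds for all sufficiently small $r>0$. If*

$$\|x^0-(r^2,r^2/4,r^3,r^3,r^3)\|\le r^4,$$

*then $u(x^0)\ge R^2/9$, and every run of Algorithm 1 on (8) with strong Wolfe steps performs at least $N$ iterations and satisfies*

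$$u(x^N)\ge\frac15\exp\Big(-\Big(\frac{200}{c\kappa}\Big)^2N\Big)\,u(x^0).$$

The proof is in Appendix B, and the mechanism is as follows. The multipliers of $F_1,F_2,F_3$ are positive but tiny. The direction $v^k$, the step size and $B_k$ are therefore governed by the well-conditioned objective $F_0$.

The numerator $Y_k$, however, is a maximum over all objectives, and at every step one of $F_1,F_2,F_3$ makes it large. The term $\beta_kd^{k-1}$ then exceeds $v^k$ in length by a factor of order at least $\kappa$, so the iterates creep along a level curve of $F_0$. Powell [15] described this kind of jamming for the Fletcher-Reeves method, and showed that the scalar PRP numerator protects against it. The vector numerator loses that protection.

For nonquadratic problems fewer objectives suffice, and the slow phase need not end. The next two results are proved in Appendix C.

**Theorem 3.** *There is an absolute constant $\Gamma>1$ such that the following statements hold whenever $\rho<1/4$ and $\kappa\ge\Gamma$.*

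*(a) Let $K=\mathbb R^2_+$ and $N\ge1$. There are $F:\mathbb R^5\to\mathbb R^2$ and $x^0$ satisfying (H) with $\mu=1$, $L=\kappa$ and $u(x^0)\ge R^2/9$, such that the first $N$ exact steps of Algorithm 1 are admissible and give*

$$u(x^N)\ge\Gamma^{-1}\exp(-\Gamma N/\kappa^2)\,u(x^0).$$

*(b) Let $K=\mathbb R^3_+$. There are $F:\mathbb R^6\to\mathbb R^3$ and $x^0$ satisfying (H) with $L/\mu\le\kappa$, such that all exact steps of Algorithm 1 are admissible, the run is infinite, and*

$$\lim_{k\to\infty}u(x^k)^{1/k}\ge1-\Gamma/\kappa^2.$$

**Corollary 1.** *Fix $m\ge2$, $n\ge5$, an ordering cone $K\subset\mathbb R^m$, and constants $\rho<1/4$, $\sigma$ and $c$. Consider any of the three methods in Algorithm 1.*

*(a) Let $\kappa\ge\Gamma$ and $\varepsilon\le\Gamma^{-2}$. Over all problems satisfying (H) with $L/\mu\le\kappa$, and all runs, the worst-case number of iterations needed for $u(x^k)\le\varepsilon u(x^0)$ is $\Theta(\kappa^2\log(1/\varepsilon))$.*

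*(b) Over all problems satisfying (H), and all runs, the supremum of $u(x^N)/(LR^2)$ is $\Theta(N^{-1/2})$.*

**Remark.** The correction term in the modified LS method [6, Algorithm 2] is a multiple of $\mathcal D(x^k,d^{k-1})$, so it vanishes under exact steps. In our examples $Y_k>0$ at all the steps considered, and (7) shows that the restart test of that method is not triggered. Hence Theorems 2 and 3 also apply to the modified LS method with exact steps.

To remove the loss, we compute the whole quotient (1) from a single scalarization. Weighted gradient differences have been used before in multiobjective quasi-Newton methods [10]. The LS form suits this purpose because its denominator is at least $\delta_{k-1}$ for every weight.

**Algorithm 2. Scalarized Liu-Storey method**

**Step 0.** Choose $x^0$ and set $k\leftarrow0$.

**Step 1.** Compute $v^k$. If $v^k=0$, STOP.

**Step 2.** Set $d^0=v^0$. For $k\ge1$, choose any $w\in W$, for instance a multiplier at $x^k$, and compute

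$$\beta_k(w):=\frac{\langle\nabla F_w(x^{k-1})-\nabla F_w(x^k),v^k\rangle}{-\langle\nabla F_w(x^{k-1}),d^{k-1}\rangle}.$$

Let $\beta_k$ be the largest number in $[0,\max\{0,\beta_k(w)\}]$ such that $\beta_k\mathcal D(x^k,d^{k-1})\le(1-c)\|v^k\|^2$. Set $d^k=v^k+\beta_kd^{k-1}$.

**Step 3.** Find $\alpha_k>0$ satisfying (4).

**Step 4.** Set $x^{k+1}=x^k+\alpha_kd^k$ and $k\leftarrow k+1$, and return to Step 1.

By (7), condition (3) holds automatically, so each iteration needs only one evaluation of $d_{SD}$. The next result is proved in Appendix D.

**Theorem 4.** *Assume (H), and put $c_2:=\rho(1-\sigma)c^4$. Every iterate $x^N$ of Algorithm 2 with $N\ge1$ satisfies*

$$u(x^N)\le\frac{6LR^2}{c_2N}.$$

*If $\mu>0$, then also*

$$u(x^N)\le\exp\Big(-\frac{c_2N}{3\kappa}\Big)\,u(x^0).$$

**Remark.** *(i)* If $m=1$, every run of Algorithm 1 with the LS denominator is a run of Algorithm 2. This gives the second row of the table. For LS, the lower bounds above are therefore specific to the vector setting. *(ii)* The proof uses only (3), (4) and $|\beta_k|\le|\beta_k(w)|$. It thus covers steepest descent and arbitrary restarts.

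## 4 Final remarks

The standard vector versions of the nonnegative LS, PRP and HS methods converge linearly on smooth strongly convex problems. In the worst case, however, they need a factor of order $\kappa$ more iterations than steepest descent. Forming the LS quotient from one scalarization removes this factor. We do not claim that the resulting method beats steepest descent in the worst case.

Our examples stay near a minimizer of one objective, where the other multipliers are tiny or zero. They do not contradict the good typical performance reported in [6], and we have not tested Algorithm 2 numerically.

We leave open the exact complexity for two or three quadratic objectives. We also do not know whether the rate in Theorem 3(b) can occur for quadratics or for two objectives.

## Appendix

We begin with estimates shared by Algorithms 1 and 2. Write $u_k:=u(x^k)$. In proving the upper bounds we may assume $u_N>0$, so that $v^0,\dots,v^N$ are nonzero. By (4) and Lemma 1(b), (d),

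$$u_k-u_{k+1}\ge\rho\alpha_k\delta_k,\qquad L\alpha_k\|d^k\|^2\ge(1-\sigma)\delta_k.\tag{9}$$

Define $t_k:=\|d^k\|/\|v^k\|$ and $q_k:=t_{k+1}/t_k$. Then $t_0=1$, and $t_k\ge c$ by (3) and Lemma 1(a). Thus $q_0\cdots q_{N-1}\ge c$, and the arithmetic-geometric mean inequality gives

$$\sum_{k<N}q_k\ge cN,\qquad\sum_{k<N}q_k^2\ge c^2N.\tag{10}$$

## A Proof of Theorem 1

Put $c_0:=(1-\sigma)c$. By (3) and (4), each denominator in (6) satisfies $B_{k+1}\ge c_0\|v^k\|^2$. Lemma 1(b) gives $|Y_{k+1}|\le L\|s^k\|\|v^{k+1}\|$. Hence

$$t_{k+1}\le1+\frac{L\|s^k\|\|d^k\|}{c_0\|v^k\|^2}.$$

The fraction is at least $1$ by (3) and (9). So $t_{k+1}$ is at most twice the fraction, that is,

$$\|s^k\|\ge\frac{c_0}{2L}\,q_k\|v^k\|.\tag{11}$$

*The strongly convex case.* Choose $w\in W$ with $\langle\nabla F_w(x^k),d^k\rangle=-\delta_k$. Then

$$0\ge F_w(x^{k+1})-F_w(x^k)\ge-\alpha_k\delta_k+\frac\mu2\|s^k\|^2.$$

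Combining this with (9), (11) and Lemma 1(c), we get

$$u_k-u_{k+1}\ge\frac{\rho\mu}2\|s^k\|^2\ge\frac{\rho c_0^2}{4\kappa^2}\,q_k^2u_k.$$

The claim follows from $1-a\le\exp(-a)$ and (10).

*The convex case.* Put $X:=LR^2/u_N$, which is at least $1/2$ by Lemma 1(c), and $S:=\sum_{k<N}1/(t_ku_k)$.

We first bound $S$. By (3), (9), (11) and Lemma 1(c),

$$u_k-u_{k+1}\ge\frac{\rho c\|s^k\|\|v^k\|}{t_k}\ge\frac{\rho cc_0}{2LR^2}\,\frac{q_k}{t_k}\,u_k^2.\tag{12}$$

From $q_k+1/q_k\ge2$ and $u_{k+1}\le u_k$, we obtain

$$\frac1{t_ku_k}\le\frac{q_k}{t_ku_k}+\frac1{t_{k+1}u_{k+1}}-\frac1{t_ku_k}.$$

Sum this over $k<N$, and use (12) together with $\sum_{k<N}(u_k-u_{k+1})/u_k^3\le1/(2u_N^2)$. The result is

$$LR^2S\le\frac{X^2}{\rho cc_0}+\frac Xc.\tag{13}$$

Next we use an observation from [5]: nonnegative parameters make the directions turn slowly. Let $\tau^k:=d^k/\|d^k\|$. Then $\tau^k=v^k/\|d^k\|+b\tau^{k-1}$ with $b\ge0$. Taking norms gives $|b-1|\le1/t_k$, and so $\|\tau^k-\tau^{k-1}\|\le2/t_k$.

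The vectors $a^k:=\tau^k/u_k$ therefore satisfy

$$\|a^k-a^{k-1}\|\le\frac2{t_ku_k}+\frac1{u_k}-\frac1{u_{k-1}}.$$

Summation by parts yields

$$\sum_{k<N}\frac{\|s^k\|}{u_k}=\langle a^{N-1},x^N-x^0\rangle+\sum_{k=1}^{N-1}\langle a^{k-1}-a^k,x^k-x^0\rangle\le2R\Big(\frac1{u_N}+S\Big).$$

Finally, (10), (11), the inequality $\|v^k\|\ge u_k/R$, and (13) give

$$cN\le\frac{2LR}{c_0}\sum_{k<N}\frac{\|s^k\|}{u_k}\le\frac4{c_0}\Big(X+\frac Xc+\frac{X^2}{\rho cc_0}\Big)\le\frac{20X^2}{\rho cc_0^2},$$

where the last step uses $X\le2X^2$. Thus $c_1N\le20X^2$, which implies the claim. □

## B Proof of Theorem 2

Imbalance between objectives is known to shorten the steps of steepest descent [1]. We exploit a different effect, in which the added objectives act on $\beta_k$ and asymptotically on nothing else.

Let $f_0,\dots,f_\ell$ be $1$-strongly convex functions of $y$ with Lipschitz gradients. Fix $h\ge1$, $\eta\in[0,1)$ and a point $y^0$ with $\nabla f_0(y^0)\ne0$. For $M>0$ and $z\in\mathbb R^\ell$, consider the multiobjective problem

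$$F_0(y,z):=f_0(y)+\frac h2\|z\|^2,\qquad F_i(y,z):=f_i(y)+\frac h2\|z\|^2+M^2z_i\quad(1\le i\le\ell).\tag{14}$$

Its limit as $M\to\infty$ is described by the following scalar iteration. A *model run* has $g^k=\nabla f_0(y^k)$, $p^0=-g^0$, and

$$y^{k+1}=y^k+\bar\alpha_kp^k,\qquad p^k=-g^k+\bar\beta_kp^{k-1},\qquad\bar\beta_k=\bar Y_k/\bar B_k.$$

Here $\bar B_k$ is the chosen denominator in (6), computed for $f_0$ alone, whereas

$$\bar Y_k:=\max_{0\le i\le\ell}\langle\nabla f_i(y^k)-\nabla f_i(y^{k-1}),g^k\rangle.$$

Each step taken must satisfy

$$\bar\delta_k:=-\langle g^k,p^k\rangle\ge c\|g^k\|^2,\qquad|\langle g^{k+1},p^k\rangle|\le\eta\bar\delta_k.\tag{15}$$

We call the model *regular* if every model run with $k\ge1$ steps has $h\bar\alpha_0>1$, $g^k\ne0$ and $\bar Y_k>0$.

**Lemma 2.** *Assume that the model is regular, and fix $N$. Let $M\to\infty$ along a sequence. For each $M$, apply the directions of Algorithm 1 to (14), starting from*

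$$x^0=\big(y^0+o(1),\,(\mathbf 1+o(1))/M\big),$$

*with any steps for which (3) holds and $|\mathcal D(x^{k+1},d^k)|\le\eta\delta_k$. Then, along a subsequence, the runs have at least $N$ steps, and there is a model run such that*

$$x^k\to(y^k,0),\qquad u(x^k)\to f_0(y^k)-\min f_0\qquad(k\le N),$$

$$\alpha_k\delta_k\to\bar\alpha_k\bar\delta_k,\qquad F_i(x^k)-F_i(x^{k+1})\to+\infty\qquad(k<N,\ i\ge1).$$

*Moreover, $u(x^0)\ge R^2/9$ for large $M$.*

*Proof.* Subscripts $y$ and $z$ denote the two blocks of a vector. We show by induction, passing to subsequences, that

$$x^k_y\to y^k,\quad Mx^k_z\to a_k\mathbf 1,\quad v^k\to(-g^k,0),\quad d^k_y\to p^k,\quad Md^k_z\to-b_k\mathbf 1,\tag{16}$$

where $b_k>0$, and $a_k<0$ if $k\ge1$.

At $x^0$ we have $\langle\nabla F_i-\nabla F_0,\nabla F_0\rangle=O(1)+hM(1+o(1))>0$ for $i\ge1$. Lemma 1(a) gives $v^0=-\nabla F_0(x^0)$. Hence (16) holds with $a_0=1$ and $b_0=h$. Now assume (16) for some $k$.

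*The step size.* For $i\ge1$, we have $\langle\nabla F_i(x),d^k\rangle\to-\infty$ uniformly for $x$ in a bounded set. On such a set, for large $M$,

$$\mathcal D(x,d^k)=\langle\nabla F_0(x),d^k\rangle.\tag{17}$$

Thus $\delta_k\to\bar\delta_k\ge c\|g^k\|^2>0$, and in particular $p^k\ne0$. Strong convexity gives

$$\alpha_k\|d^k\|^2\le\mathcal D(x^{k+1},d^k)+\delta_k\le2\delta_k,$$

so we may assume $\alpha_k\to\bar\alpha_k$. By (17), the limit step satisfies (15), which forces $\bar\alpha_k>0$. Also by (17), $B_{k+1}\to\bar B_{k+1}>0$.

The first two limits in (16) now hold at $k+1$, with $a_{k+1}=a_k-\bar\alpha_kb_k$. This number is negative. For $k=0$, that is the assumption $h\bar\alpha_0>1$.

*The steepest descent direction.* Write $v=v^{k+1}$ and $z=x_z^{k+1}$, and let $w$ be a multiplier at $x^{k+1}$. The vector $v$ is bounded, because $\|v\|\le\|\nabla F_0(x^{k+1})\|$. For $i\ge1$,

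$$(v_z)_i=-hz_i-M^2w_i.$$

Hence $w_i\to0$ for $i\ge1$. It follows that $w_0\to1$ and $v_y\to-g^{k+1}$.

The inequality $\langle\nabla F_i(x^{k+1}),v\rangle\le0$ shows that $M^2(v_z)_i$ is bounded above. On the other hand, $w_i=0$ would give $M^2(v_z)_i=-hM^2z_i\to+\infty$. Therefore all multipliers are positive for large $M$, and

$$\langle\nabla F_i(x^{k+1}),v\rangle=-\|v\|^2\qquad(0\le i\le\ell).\tag{18}$$

In particular, $v_z=O(M^{-2})$.

*The parameter.* By (18),

$$Y_{k+1}=\max_i\langle\nabla F_i(x^k)-\nabla F_i(x^{k+1}),v\rangle.$$

The terms containing $M^2$ cancel, so $Y_{k+1}\to\bar Y_{k+1}>0$. Thus $\beta_{k+1}\to\bar\beta_{k+1}>0$, and (16) holds at $k+1$ with $b_{k+1}=\bar\beta_{k+1}b_k$.

*The remaining claims.* For $i\ge1$, (16) gives $F_i(x^k)-F_i(x^{k+1})=M(\bar\alpha_kb_k+o(1))\to+\infty$.

Clearly $u(x^k)\le F_0(x^k)-\min F_0$. For the reverse bound in the limit, take $x'=(\arg\min f_0,\ x_z^k-\mathbf 1/M)$. Then $F_i(x^k)-F_i(x')\to+\infty$ for $i\ge1$, while $F_0(x^k)-F_0(x')\to f_0(y^k)-\min f_0$.

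Finally, strong convexity of $F_0$ gives $R^2\le8(F_0(x^0)-\min F_0)$, which is at most $9u(x^0)$ for large $M$. □

*Proof of Theorem 2.* Take $\ell=3$, $h=4$, $\eta=1/10$ and $y^0=(1,1/4)$. Let $f_i$ be the $y$-part of $F_i$ in (8). Multiplying the variables of (8) by $M^2$ and its objectives by $M^4$ gives (14). This scaling leaves $\alpha_k$, $\beta_k$ and all line search conditions unchanged.

Put $M=1/r$. If the theorem failed along a sequence $r\to0$, we could apply Lemma 2 to that sequence. It therefore suffices to prove that the model is regular, and that every model run satisfies

$$f_0(y^N)>\frac15\exp\Big(-\Big(\frac{200}{c\kappa}\Big)^2N\Big)f_0(y^0).\tag{19}$$

Put $T:=c\kappa/41\ge100$, and

$$\tau^k:=\frac{p^k}{\|p^k\|},\qquad\epsilon_k:=\frac{|\langle g^k,\tau^{k-1}\rangle|}{\|g^k\|},\qquad\gamma_k:=\frac{-\langle g^k,\tau^k\rangle}{\|g^k\|}.$$

*The first step.* We have $g^0=(1,1)$ and $g^1=(1-\bar\alpha_0,1-4\bar\alpha_0)$. Condition (15) reads $|2-5\bar\alpha_0|\le0.2$. Thus $\bar\alpha_0\ge0.36$ and $h\bar\alpha_0>1$.

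The components of $g^1$ parallel and orthogonal to $\tau^0$ have lengths $|2-5\bar\alpha_0|/\sqrt2$ and $3\bar\alpha_0/\sqrt2$. Hence $g^1\ne0$ and $\epsilon_1\le1/5$. Minimizing $f_0$ along the line shows that $f_0(y^1)\ge0.36f_0(y^0)$.

*The later steps.* Suppose that $k\ge1$, $g^k\ne0$ and $\epsilon_k\le1/5$. Put $\Lambda:=(\kappa-1)/2$. For $i\ge1$ we have $\nabla^2f_i=(1+\Lambda)I+\Lambda Q_i$, where $Q_i$ is the reflection in the line of angle $i\pi/3$.

The three unit vectors $Q_i\tau^{k-1}$ are $120^\circ$ apart. One of them therefore has inner product at least $\|g^k\|/2$ with $g^k$. It follows that

$$\bar Y_k\ge\Big(\frac\Lambda2-\frac{1+\Lambda}5\Big)\bar\alpha_{k-1}\|p^{k-1}\|\|g^k\|\ge\frac\Lambda4\bar\alpha_{k-1}\|p^{k-1}\|\|g^k\|>0.$$

By (15), all three denominators satisfy $\bar B_k\le1.1\bar\delta_{k-1}/c$. Since $\nabla f_0$ is $4$-Lipschitz, (15) also gives $4\bar\alpha_{k-1}\|p^{k-1}\|^2\ge0.9\bar\delta_{k-1}$. Consequently,

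$$\bar\beta_k\|p^{k-1}\|\ge\frac{c\Lambda}{20}\|g^k\|\ge T\|g^k\|.$$

Substituting $p^k=-g^k+\bar\beta_kp^{k-1}$ in the definition of $\gamma_k$, we obtain

$$\gamma_k\le\frac{\epsilon_k+1/T}{1-1/T}\le1.02\,(\epsilon_k+1/T).$$

If step $k$ is taken, then $\gamma_k>0$, and so $4\gamma_k^2\le0.19$. No step along $\tau^k$ decreases $f_0$ by more than $\gamma_k^2\|g^k\|^2/2$. Since $2f_0\le\|\nabla f_0\|^2\le8f_0$, we get

$$f_0(y^{k+1})\ge(1-4\gamma_k^2)f_0(y^k),\qquad\|g^{k+1}\|\ge0.45\|g^k\|.\tag{20}$$

By (15), $\epsilon_{k+1}\le\gamma_k/4.5\le(\epsilon_k+1/T)/4\le1/5$. This closes the induction and proves regularity.

The same recursion gives $\epsilon_k\le4^{1-k}/5+1/(3T)$, and hence

$$4\gamma_k^2\le\tfrac13\,16^{1-k}+15/T^2.$$

Using $1-a\ge\exp(-1.2a)$ for $0\le a\le0.19$ in (20), we conclude that

$$f_0(y^N)\ge0.36\exp\big(-0.43-18N/T^2\big)f_0(y^0).$$

This implies (19). □

## C Proof of Theorem 3

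We prescribe the iterates first and build the objectives around them, as in the counterexamples of [13, 16]. Here the iterates of the model lie on a slowly shrinking helix.

Throughout this section $\eta=0$. The model run is then unique, and $\bar\delta_k=\bar B_{k+1}=\|g^k\|^2$ for all three denominators.

**Lemma 3.** *There is an absolute constant $\Gamma_0$ with the following property. For small $\theta>0$, put $\lambda:=(\cos\theta+\cos2\theta)/2$. There are $1$-strongly convex functions $f_0,f_1$ on $\mathbb R^4$, with $(\Gamma_0/\theta)$-Lipschitz gradients and minimum value $0$ at the origin, and a point $y^0$, whose model run satisfies:*

*(a) $\bar\alpha_0=1/11$, $f_0(y^0)\le\Gamma_0$, $\|y^0\|>\|y^1\|$, and $f_0(y^k)=\lambda^{2k-2}$ for $k\ge1$.*

*(b) $f_0(y^k)-f_0(y^{k+1})\ge\bar\alpha_k\|g^k\|^2/4$ for $k\ge0$.*

*(c) For $k\ge1$, we have $\bar Y_k=\langle\nabla f_1(y^k)-\nabla f_1(y^{k-1}),g^k\rangle>0$ and $\langle g^k-g^{k-1},g^k\rangle\le\bar Y_k/2$.*

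*(d) For $k\ge1$, the step $\bar\alpha_k$ is constant, $\bar\beta_{k+1}=\lambda^2$, and the norms of $y^k,g^k,p^k$ are positive constant multiples of $\lambda^k$. The numbers $\nu_k:=\langle\nabla f_1(y^k)-g^k,g^k\rangle$ satisfy $\nu_k=\nu\lambda^{2k}$ for $k\ge1$, with $\nu>0$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. The constants implied by $O(\cdot)$ in this proof are absolute.

*The helix.* Set

$$\zeta_j:=\lambda\exp(\mathrm ij\theta)\quad(j=1,2),\qquad\alpha:=|1-\zeta_1|^2,\qquad h_*:=|1-\zeta_2|^2/\alpha,$$

and $H:=\operatorname{diag}(1,h_*)$. As $\theta\to0$, we have $\alpha/\theta^2\to1$ and $h_*\to4$. We may thus assume $3\le h_*\le5$.

For $k\ge1$, define

$$y^k:=\big(\zeta_1^{k-1},\,\zeta_2^{k-1}/\sqrt{h_*}\big),\qquad g^k:=Hy^k,\qquad p^k:=(y^{k+1}-y^k)/\alpha.$$

Let $\tilde p$ be the vector that these formulas would give for $p^0$. Its norm is $\sqrt{2/\alpha}/\lambda$.

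Each $\zeta_j$ solves $\zeta^2-(1+\lambda^2-|1-\zeta_j|^2)\zeta+\lambda^2=0$. Also, $\sum_{j=1}^2(\lambda^2-\lambda\cos j\theta)=0$. These two identities give, respectively,

$$p^k=-g^k+\lambda^2p^{k-1},\qquad\langle g^k,p^{k-1}\rangle=0\qquad(k\ge1),\tag{21}$$

with $\tilde p$ in place of $p^0$. Moreover, for $k\ge1$,

$$\|y^k\|<2,\qquad\langle y^k,g^k\rangle=2\lambda^{2k-2},\qquad\|g^k\|^2=(1+h_*)\lambda^{2k-2}.$$

*The function that sets the parameter.* Let $\psi(y):=\operatorname{Im}(y_1^2\overline{y_2})/\|y\|$, with $\psi(0)=0$. This function is smooth away from $0$ and positively homogeneous of degree two. Hence $\nabla\psi$ has a Lipschitz constant $L_\psi$, which is absolute.

For $k\ge1$, differentiation in polar coordinates gives

$$\psi(y^k)=0,\qquad\nabla\psi(y^k)=\frac{(2\mathrm iy_1^k,\,-h_*\mathrm iy_2^k)}{\sqrt{1+h_*}}.$$

Thus $\langle\nabla\psi(y^k),g^k\rangle=0$, and for $k\ge2$,

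$$\gamma\langle\nabla\psi(y^k)-\nabla\psi(y^{k-1}),g^k\rangle=\|g^k\|^2,\qquad\text{where }\gamma:=\frac{\lambda(1+h_*)^{3/2}}{h_*\sin2\theta-2\sin\theta}.\tag{22}$$

For small $\theta$, we have $0<\gamma=O(1/\theta)$.

*Entering the helix.* Put $\tau:=\tilde p/\|\tilde p\|$ and $y^0:=y^1-20\tau$. If $b\ne0$ makes an angle of at most $30^\circ$ with $-\tau$, then $\langle b,y^0\rangle\ge15\|b\|$. For such $b$, define

$$\chi_b(y):=\frac{\max\{0,\langle b,y\rangle-2\|b\|\}^2}{2(\langle b,y^0\rangle-2\|b\|)}.$$

This convex function vanishes for $\|y\|\le2$. Its gradient is $\|b\|$-Lipschitz and equals $b$ at $y^0$.

With $\Lambda:=1+\gamma L_\psi$, set

$$f_0(y):=\tfrac12\langle y,Hy\rangle+\chi_{b_0}(y),\qquad f_1(y):=\tfrac\Lambda2\|y\|^2+\gamma\psi(y)+\chi_{b_1}(y),$$

where

$$b_0:=-220\tau-Hy^0,\qquad b_1:=ag^1-(1+2|a|\|g^1\|)\tau.$$

Both vectors satisfy the angle condition, because $\|Hy^0\|\le110$ and $g^1\perp\tau$. Choose the real number $a$ so that

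$$\langle\nabla f_1(y^1)-\nabla f_1(y^0),g^1\rangle=-\gamma\langle\nabla\psi(y^0),g^1\rangle-a\|g^1\|^2=220\lambda^2\|\tilde p\|.\tag{23}$$

Then $a=O(1/\theta)$, so $f_0$ and $f_1$ have the stated convexity and smoothness.

*Verification.* We have $g^0=-220\tau$. The step $\bar\alpha_0=1/11$ reaches $y^1$, and it is exact by (21).

Next, $\langle g^1-g^0,g^1\rangle=\|g^1\|^2\le6$, whereas (23) has order $1/\theta$. So (c) holds for $k=1$, and $\bar\beta_1p^0=\lambda^2\tilde p$. By (21), the next direction is the prescribed $p^1$.

For $k\ge2$, (21) and (22) show that $f_1$ contributes $\|g^k\|^2$ to the maximum defining $\bar Y_k$. The function $f_0$ contributes only $O(\theta)\|g^k\|^2$. Hence (c) holds and $\bar\beta_k=\lambda^2$. By induction the run follows the helix with $\bar\alpha_k=\alpha$.

Items (a) and (d) follow, with $\nu_k=(2\Lambda-1-h_*)\lambda^{2k-2}$ for $k\ge1$.

For $k\ge1$, item (b) holds because $f_0$ is quadratic along the step. For $k=0$, the derivative of $t\mapsto f_0(y^1-t\tau)$ has the form $At+A'\max\{0,t-t_*\}$, with $A,A'\ge0$ and $0\le t_*\le5$. It equals $220$ at $t=20$. Its integral over $[0,20]$ is therefore at least $7.5\cdot220$, which exceeds $\bar\alpha_0\|g^0\|^2/4=1100$. □

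*Proof of Theorem 3(a).* Take $\theta=\Gamma_0/\kappa$ in Lemma 3, and form (14) with $\ell=1$ and $h=12$. The model is regular. Exact steps exist by strong convexity, and they give (3) by (7). Hence Lemma 2 applies.

By Lemma 2, Lemma 3(b) and $\rho<1/4$, the first $N$ exact steps are admissible for a suitably large $M$. Since $\lambda^2\ge\exp(-3\theta^2)$ for small $\theta$,

$$\frac{u(x^N)}{u(x^0)}\to\frac{\lambda^{2N-2}}{f_0(y^0)}\ge\Gamma_0^{-1}\exp(-3\Gamma_0^2N/\kappa^2).$$

The claim follows for a large enough absolute constant $\Gamma$. □

*Proof of Theorem 3(b).* Take $\theta=3\Gamma_0/\kappa$ in Lemma 3. We use two copies of $f_1$, which take turns in determining the parameter.

*The iterates.* For a number $\xi>0$, define vectors $\omega^k,\pi^k\in\mathbb R^2$ by

$$\omega^0=\pi^0:=-\xi\mathbf 1,\qquad\omega_i^k:=(-1)^{k+i}\nu_k,\qquad\pi^k:=\omega^k+\bar\beta_k\pi^{k-1}\qquad(k\ge1).$$

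By Lemma 3(d), $|\lambda^{-2k}\pi_i^k+\bar\beta_1\lambda^{-2}\xi|\le\nu$ for $k\ge1$. We can therefore fix $\xi>-\nu_0$ so large that, for all $k\ge0$ and $i=1,2$,

$$\begin{aligned}\langle\nabla f_1(y^{k+1}),p^k\rangle+\pi_i^k&\le-\lambda^{2k},\\ f_1(y^k)-f_1(y^{k+1})-\bar\alpha_k\pi_i^k&\ge\tfrac14\bar\alpha_k\|g^k\|^2.\end{aligned}\tag{24}$$

From now on, implied constants may depend on $\theta$ and $\xi$, but not on $k$ or on the large number $M$. Define

$$d^k:=(p^k,\pi^k/M),\qquad x^k:=-\sum_{j\ge k}\bar\alpha_jd^j=\big(y^k,\,O(\lambda^{2k}/M)\big).$$

Set $v^0:=d^0$, and for $k\ge1$ set

$$\beta_k:=\frac{\langle d^k,d^{k-1}\rangle}{\|d^{k-1}\|^2},\qquad v^k:=d^k-\beta_kd^{k-1}.$$

Then $v^k\perp d^{k-1}$. Since $\bar\beta_k=\langle p^k,p^{k-1}\rangle/\|p^{k-1}\|^2$, we have $\beta_k=\bar\beta_k+O(\lambda^{2k}/M^2)>0$. Consequently,

$$v^k=\big(-g^k+O(\lambda^{3k}/M^2),\ \omega^k/M+O(\lambda^{4k}/M^3)\big).$$

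*The gradients.* Put $G_0^k:=-v^k$, and provisionally $G_i^k:=(\nabla f_1(y^k),Me_i)$ for $i=1,2$. Up to errors $O(\lambda^{4k}/M^2)$,

$$\begin{aligned}\langle G_i^k,v^k\rangle+\|v^k\|^2&=\omega_i^k-\nu_k,\\ \langle G_i^{k-1},v^k\rangle+\|v^k\|^2&=\beta_k\|v^{k-1}\|^2+\omega_i^k-\nu_k\qquad(k\ge1).\end{aligned}\tag{25}$$

For each $k\ge1$, take the index $i\in\{1,2\}$ with the parity of $k$, so that $\omega_i^k=\nu_k$. Add multiples of $(g^k,0)$ to $G_i^k$ and $G_i^{k-1}$ to make both equations in (25) exact. These corrections have norm $O(\lambda^{3k}/M^2)$, and no vector is corrected twice.

For the other index, $\omega_i^k-\nu_k=-2\nu\lambda^{2k}$. For $k=0$, we have $\omega_i^0-\nu_0<0$ for both indices. Use Lemma 3(c) for the index $0$, and use the first inequality in (24). For large $M$ we obtain, simultaneously for all $k\ge0$,

$$\begin{gathered}\max_i\langle G_i^k,v^k\rangle=-\|v^k\|^2,\qquad\max_i\langle G_i^{k+1},d^k\rangle=0,\\ \max_i\langle G_i^k,v^{k+1}\rangle+\|v^{k+1}\|^2=\beta_{k+1}\|v^k\|^2,\end{gathered}\tag{26}$$

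where the maxima run over $i=0,1,2$.

*The objectives.* Start from

$$\tilde F_0:=f_0(y)+\tfrac12\|z\|^2,\qquad\tilde F_i:=f_1(y)+\tfrac12\|z\|^2+Mz_i\quad(i=1,2).$$

The differences $E_i^k:=G_i^k-\nabla\tilde F_i(x^k)$ are $O(\lambda^{2k}/M)$. By Lemma 3(a), (d), there is $r>0$, independent of $M$, such that the balls with centers $x^k$ and radii $r\lambda^k$ are disjoint.

Let $\phi$ be a smooth function supported in the unit ball, with $\phi(0)=1$. Define

$$F_i(x):=\tilde F_i(x)+\sum_{k\ge0}\phi\Big(\frac{x-x^k}{r\lambda^k}\Big)\langle E_i^k,x-x^k\rangle.$$

Then $F_i(x^k)=\tilde F_i(x^k)$ and $\nabla F_i(x^k)=G_i^k$. The gradient of the $k$th summand has Lipschitz constant $O(\lambda^k/M)$. For large $M$, (H) therefore holds with $\mu=1/2$ and $L=\kappa/3+1/2$. In particular $L/\mu\le\kappa$.

By (26) and Lemma 1(a), $v^k=d_{SD}(x^k)$, and the steps $\bar\alpha_k$ are exact. Since $\langle G_0^k,d^k\rangle=-\|v^k\|^2$, (7) gives $\delta_k=\|v^k\|^2$. So the three denominators in (6) agree, and (26) shows that (5) produces the prescribed $\beta_k$.

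The first condition in (4) follows from Lemma 3(b) and (24). Indeed, $\rho<1/4$ leaves a margin of order $\lambda^{2k}$, while the errors are $O(\lambda^{4k}/M^2)$.

Finally, $\|v^k\|^{1/k}\to\lambda$. Lemma 1(c) gives $u(x^k)^{1/k}\to\lambda^2\ge1-3\theta^2$, which proves the claim. □

*Proof of Corollary 1.* The upper bounds are Theorem 1.

For the lower bounds, let $F_0,F_1$ be the objectives in Theorem 3(a). If $n>5$, add half the squared norm of the extra variables to both objectives, and start those variables at zero. The run and the bound $R^2\le9u(x^0)$ are preserved.

The set $W$ lies in the hyperplane $\langle w,e\rangle=1$ and is not a single point. Hence there is $a\in\mathbb R^m$ with $\{\langle w,a\rangle\mid w\in W\}=[0,1]$. The scalarizations of $F:=F_0e+(F_1-F_0)a$ are exactly the convex combinations of $F_0$ and $F_1$. Thus $\mathcal D$, $d_{SD}$, $u$, $\mathcal L$ and the Wolfe conditions are those of the biobjective problem.

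Since $u(x^k)$ is nonincreasing, Theorem 3(a) now gives the lower bound in (a). Choosing $\kappa=\Gamma\sqrt N$ gives the lower bound in (b). □

## D Proof of Theorem 4

Let $w$ be the weight used to form $\beta_{k+1}$, and put

$$\Delta:=\nabla F_w(x^{k+1})-\nabla F_w(x^k),\qquad\delta:=-\langle\nabla F_w(x^k),d^k\rangle.$$

Then $\delta\ge\delta_k$. A convex function $f$ with $L$-Lipschitz gradient satisfies

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2;$$

see [14, Theorem 2.1.5]. Since $F_w(x^{k+1})\le F_w(x^k)$, this gives $\|\Delta\|^2\le2L\alpha_k\delta$. Therefore

$$t_{k+1}\le1+\frac{\|\Delta\|\|d^k\|}{\delta}\le1+\Big(\frac{2L\alpha_k\|d^k\|^2}{\delta_k}\Big)^{1/2}.$$

By the second inequality in (9) and $(1+\sqrt2)^2<6$,

$$t_{k+1}^2\le\frac{6L\alpha_k\|d^k\|^2}{(1-\sigma)\delta_k}.$$

Together with (3) and the first inequality in (9), this yields

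$$u_k-u_{k+1}\ge\rho\alpha_k\delta_k\ge\frac{\rho(1-\sigma)c^2}{6L}\,q_k^2\|v^k\|^2.$$

If $\mu>0$, insert $\|v^k\|^2\ge2\mu u_k$ and apply (10) to obtain the linear rate.

In general, $\|v^k\|\ge u_k/R$ gives

$$\frac1{u_{k+1}}-\frac1{u_k}\ge\frac{u_k-u_{k+1}}{u_k^2}\ge\frac{\rho(1-\sigma)c^2}{6LR^2}\,q_k^2.$$

Summing over $k<N$ and applying (10) proves the sublinear bound. □
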